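# Minimax Efficiency Bounds for Sketched Instrumental Variables Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-stage least squares (2SLS) computed from a small CountSketch has the homoskedastic asymptotic variance even when the errors are heteroskedastic. This paper asks how much another linear sketch and another estimator can improve on it. We consider i.i.d. data of fixed dimension with finite fourth moments. Risk is the worst case over all distributions that share the (full-rank) moments entering the classical and robust variance formulas. There are three results. First, every data-oblivious sketch obeys a finite-sample information inequality that depends on the sketching matrix only through its leverage scores. Second, if the sketch size $m$ diverges and $m/n\to\rho<1$, every oblivious sketch is weakly dominated by a hybrid that keeps some observations intact and projects the others evenly. One hybrid does this for all coefficients and all moment values at once. Third, we find the exact asymptotic minimax variance for a linear combination of coefficients, even when the rows of the sketch are chosen sequentially. When $m/n\to0$, this variance can be smaller than those of both CountSketch and uniform sampling by an arbitrarily large factor.

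Keywords: sketching, instrumental variables, heteroskedasticity, efficiency bound, complete class

## 1 Introduction

A researcher who replaces $n$ observations by $m$ linear combinations of them must choose both the combinations and the estimator. Statistical analyses of sketching usually fix both choices and derive the resulting variance. This allows a few procedures to be compared, but it does not reveal whether a much better one exists.

Consider the model
$$y_i=X_i^T\beta+e_i,\qquad \mathbb E(Z_ie_i)=0,\qquad i=1,\dots,n, \tag{1}$$
with $p$ regressors and $q\ge p$ instruments. Lee and Ng (2020, Theorem 3 and Corollary 2) show that if $m\to\infty$ and $m/n\to0$, then 2SLS applied to a CountSketch is asymptotically normal with variance $V_0/m$. Here $V_0$ is the classical formula, although homoskedasticity is not assumed. Lee and Ng (2022) show that Bernoulli sampling gives the sandwich formula instead, and note that either method can be the more precise. For a full sample, the efficiency bound of Chamberlain (1987) says what is best. This paper provides a minimax counterpart for sketched data.

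Existing lower bounds concern least squares. Pilanci and Wainwright (2016) bound the risk of all estimators up to a constant under homoskedastic Gaussian noise. Sridhar et al. (2020) treat general estimators based on a Gaussian sketch. Epperly and Webber (2026) find the exactly minimax oblivious sketch when the estimator is sketched least squares and the data are a worst-case fixed matrix. These results do not describe the choice between sampling and projecting that heteroskedasticity creates.

We optimize over the sketch and the estimator jointly, taking the worst case over distributions with given values of $\mathbb E(Z_iZ_i^T)$, $\mathbb E(Z_iX_i^T)$, $\mathbb E(e_i^2)$ and $\mathbb E(e_i^2Z_iZ_i^T)$. First, we bound the information in any oblivious sketch by an explicit function of its leverage scores. Second, we show that a one-parameter family of hybrid sketches, combined with the generalized method of moments (GMM), does asymptotically as well as any oblivious procedure. Third, we obtain the minimax variance for $c^T\beta$ over all sequentially chosen linear sketches. When $m/n\to0$, the corresponding standard error is
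$$m^{-1/2}\min_{c_0+c_1=c}\Big\{(c_0^TV_0c_0)^{1/2}+(c_1^TV_1c_1)^{1/2}\Big\}, \tag{2}$$
where $V_1$ is the variance of efficient GMM.

These results settle, in this minimax sense, how far the variance $V_0$ can be improved. No oblivious sketch improves on it at some moment values without losing at others. At given moment values, however, the gain can be unbounded, even when uniform sampling offers none.

Section 2 sets up the problem. Section 3 gives the information inequality, Section 4 studies hybrid sketches, and Section 5 treats sequential sketches. Section 6 finds the sketch size needed for a target power. Section 7 works out an example and Section 8 concludes. Proofs are in Appendix A.

### 1.1 Notation

We write $A\preceq B$ if $B-A$ is positive semidefinite and $A\prec B$ if it is positive definite. Let $\|w\|_A:=(w^TAw)^{1/2}$, and let $\|\cdot\|_F$ be the Frobenius norm. The data matrix is $[y,X,Z]$, the standard normal distribution function is $\Phi$, and $c\in\mathbb R^p$ is always nonzero.

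## 2 Sketches and Their Risk

Let $F$ be the distribution of $(Z_i,X_i,e_i)$, and define
$$Q:=\mathbb E(Z_iZ_i^T),\quad G:=\mathbb E(Z_iX_i^T),\quad \sigma^2:=\mathbb E(e_i^2),\quad \Omega_1:=\mathbb E(e_i^2Z_iZ_i^T).$$

**Assumption 1.** (i) The observations are i.i.d. and satisfy (1), with $p$ and $q$ fixed. (ii) $F$ has finite fourth moments. (iii) $Q\succ0$, $\Omega_1\succ0$, and $G$ has rank $p$.

This is Assumption 1(i)–(iii) of Lee and Ng (2020) together with non-singularity of $\Omega_1$. We call $\mathcal M=(Q,G,\sigma^2,\Omega_1)$ a *configuration*. Let $\mathcal F(\mathcal M)$ be the set of distributions that satisfy Assumption 1 and have this configuration. For $\ell\in[0,1]$, put
$$\Omega_\ell:=\ell\,\Omega_1+(1-\ell)\sigma^2Q,\qquad V_\ell:=(G^T\Omega_\ell^{-1}G)^{-1}.$$
The endpoints $V_0$ and $V_1$ are the two variances in (2).

An *oblivious sketch* is $\Pi[y,X,Z]$, where $\Pi$ is any nonzero random $m\times n$ matrix independent of the data. An estimator $\check\beta$ is any measurable function of the sketch and of the random seed that generated $\Pi$. In the lower bounds it may also depend on $\mathcal M$ and $c$. Its risk is
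$$r_n(c):=\sup_{F\in\mathcal F(\mathcal M)}\ \sup_{\beta\in\mathbb R^p}\ m\,\mathbb E_{F,\beta}\big[\{c^T(\check\beta-\beta)\}^2\big].$$
Some worst case over $F$ is needed. If the data are integers, the single row $(1,t,\dots,t^{n-1})$ with transcendental $t$ determines the whole sample.

**Assumption 2.** $m=m_n\to\infty$ and $m/n\to\rho\in[0,1)$.

We allow $\rho>0$ because the application in Lee and Ng (2020) uses $m/n$ as large as one quarter. Since instrumental variables estimators may lack moments, asymptotic comparisons use the truncated risk
$$R(c):=\sup_{F\in\mathcal F(\mathcal M)}\ \sup_{K<\infty}\ \limsup_{n\to\infty}\ \sup_{\beta\in\mathbb R^p}\ \mathbb E_{F,\beta}\min\big[m\{c^T(\check\beta-\beta)\}^2,K\big].$$
The error of sketched 2SLS does not depend on $\beta$. Thus the theorem of Lee and Ng gives $R(c)=c^TV_0c$ for CountSketch when $\rho=0$.

## 3 An Information Inequality for Oblivious Sketches

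Let $P$ be the orthogonal projector onto the row space of $\Pi$, and let $\ell_i:=P_{ii}$. These are the leverage scores of the sketching matrix, so they do not involve the data. An observation that is kept intact has $\ell_i=1$. One that falls in a CountSketch bucket of size $k$ has $\ell_i=1/k$. Define
$$\mathcal I(\Pi):=\frac1m\,\mathbb E\sum_{i=1}^n\ell_i\,G^T\Omega_{\ell_i}^{-1}G. \tag{3}$$

**Theorem 1.** *Let Assumption 1 hold. For every $m\le n$, every oblivious sketch and every estimator,*
$$r_n(c)\ge c^T\mathcal I(\Pi)^{-1}c.$$

To interpret (3), suppose that the errors have mean zero. The moment $Z_i[P(y-X\beta)]_i$ then has variance $\ell_i\Omega_{\ell_i}$. If the regressors also have mean zero, its expected derivative is $-\ell_iG$. The $i$-th summand in (3) is the GMM information in this moment. The theorem shows that no estimator can do better in the worst case than the sum of these terms allows.

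The distributions used in the proof have signed group dummies as instruments and Gaussian errors with group-specific variances. They satisfy $\mathbb E(e_i\mid Z_i,X_i)=0$, and $X_i=Z_i$ when $G=Q$. Hence Theorem 1, and Theorem 2 below, also apply under conditional moment restrictions and to least squares.

## 4 Hybrid Sketches

Suppose that $\lambda m$ observations are kept intact and the others are projected onto the remaining rows with equal leverage. If $m/n=\rho$, that leverage is
$$\ell^*=\ell^*(\lambda,\rho):=\frac{\rho(1-\lambda)}{1-\rho\lambda},$$
and the inverse of (3) is
$$\Sigma(\lambda,\rho):=\big[\lambda V_1^{-1}+(1-\lambda)V_{\ell^*}^{-1}\big]^{-1}. \tag{4}$$

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Let $\Pi$ have rank $m<n$. Put $\rho=m/n$, $\bar\ell=m^{-1}\mathbb E\sum_i\ell_i^2$ and $\lambda=(\bar\ell-\rho)/(1-2\rho+\rho\bar\ell)$. Then $\lambda\in[0,1]$, and $\mathcal I(\Pi)^{-1}\succeq\Sigma(\lambda,\rho)$ for every configuration.*

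*(ii) Let Assumption 2 also hold. For every sequence of oblivious sketches there is a $\lambda\in[0,1]$, depending only on that sequence, such that*
$$R(c)\ge c^T\Sigma(\lambda,\rho)c$$
*for every configuration, every $c$ and every sequence of estimators.*

We now construct a procedure that attains (4). Write $m=m_1+m_0$ and keep the first $m_1$ observations. Choose an integer $a\le m_0$ and let $b:=\lfloor a(n-m_1)/m_0\rfloor$. Let $H$ be an $a\times b$ matrix with orthonormal rows and equal column norms. If $a<b$, one can take the normalized sine and cosine rows at the first $\lfloor a/2\rfloor$ nonzero Fourier frequencies, adding the constant row when $a$ is odd. If $a=b$, take the identity.

Multiply the remaining observations by independent random signs, form $\lfloor m_0/a\rfloor$ disjoint blocks of $b$ observations, and premultiply each block by $H$. Discard any observations left over. With $a=1$, this step is a CountSketch with buckets of equal size.

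Index the intact part by $s=1$ and the projected part by $s=0$. They have $k_1=m_1$ and $k_0=a\lfloor m_0/a\rfloor$ rows. Estimate the configuration by sample moments of the intact part, using its 2SLS residuals. Put $W_1=\hat\Omega_1^{-1}$, $W_0=\hat\Omega_{a/b}^{-1}$ and $\hat G_s=\tilde Z_s^T\tilde X_s/k_s$. The stacked GMM estimator (Hansen, 1982) is
$$\check\beta:=\frac1m\hat\Sigma\sum_{s=0}^1\hat G_s^TW_s\tilde Z_s^T\tilde y_s,\qquad \hat\Sigma:=\Big(\sum_{s=0}^1\frac{k_s}m\hat G_s^TW_s\hat G_s\Big)^{-1}. \tag{5}$$
It is set to zero if a required inverse does not exist.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $m_0,m_1\to\infty$ and $m_1/m\to\lambda\in[0,1]$. Suppose that either $a\to\infty$ and $a/m_0\to0$, or $\rho=0$ and $a=1$. Then*
$$m^{1/2}(\check\beta-\beta)\to_d N(0,\Sigma(\lambda,\rho)),\qquad \hat\Sigma\to_p\Sigma(\lambda,\rho),$$
*and $R(c)=c^T\Sigma(\lambda,\rho)c$.*

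Theorems 2 and 3 show that the hybrids form an essentially complete class for the risk $R$. No member can be dropped. If $\Omega_1=\omega\Omega_0$, then $\Sigma(\lambda,\rho)$ is strictly increasing in $\lambda$ for $\omega>1$ and strictly decreasing for $\omega<1$; see (13) below.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\rho=0$, and fix a sequence of oblivious sketches. Suppose that some estimator has $R(c)\le c^TV_0c$ for one $c$ at one configuration with $V_1\succ V_0$. Then every estimator has $R(c)\ge c^TV_0c$ for every $c$ at every configuration.*

Designs that combine pooled and unpooled specimens were proposed for biomarker studies by Schisterman et al. (2010). Dobriban and Liu (2019) found that orthogonal sketches outperform i.i.d. sketches under homoskedasticity when $m/n$ is not small. The moment-matching step in Theorem 2 is borrowed from complete class theorems in optimal design (Yang, 2010; Dette and Melas, 2011). Theorem 1 makes that step available by reducing an arbitrary matrix to a measure on $[0,1]$.

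## 5 Sequential Sketches

A researcher may inspect part of a sketch before choosing the rest. A *sequential sketch* consists of the rows $a_t^T[y,X,Z]$, $t=1,\dots,m$, where $a_t\in\mathbb R^n$ is any measurable function of an independent seed and the first $t-1$ rows. This permits $m$ passes over the data and includes every oblivious sketch. Estimators and risks are defined as before. For $\rho\in[0,1]$, let
$$v(c,\rho):=\min_{G^T(w_0+w_1)=c}\Big\{\rho\,\|w_0+w_1\|_{\Omega_1}^2+(1-\rho)\big(\|w_0\|_{\Omega_0}+\|w_1\|_{\Omega_1}\big)^2\Big\}. \tag{6}$$

**Theorem 4.** *Let Assumption 1 hold.*

*(i) For every $m\le n$, every sequential sketch and every estimator, $r_n(c)\ge v(c,m/n)$.*

*(ii) Under Assumption 2, every sequence of sequential sketches and estimators has $R(c)\ge v(c,\rho)$.*

*(iii) Under Assumption 2, $v(c,\rho)=\min_{\lambda\in[0,1]}c^T\Sigma(\lambda,\rho)c$. Moreover, Algorithm 1 gives $m^{1/2}c^T(\check\beta-\beta)\to_dN(0,v(c,\rho))$ and $R(c)=v(c,\rho)$ at every configuration.*

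**Algorithm 1: Efficient sketch for $c^T\beta$**

1. Keep the first $k=\lceil m^{1/2}\rceil$ observations and estimate the configuration from them. Let $m'=m-k$.
2. Among integers $m_1\in[k,m'-k]$, choose one that minimizes the estimate of $c^T\Sigma(m_1/m',m/n)c$.
3. Apply the hybrid sketch with $m'$ rows and $a=\lceil(m'-m_1)^{1/2}\rceil$ to the other $n-k$ observations, and report (5).

The algorithm reads the data once and does not need to know the configuration. By Theorem 4, further passes cannot lower the asymptotic minimax risk for $c^T\beta$.

At $\rho=1$, (6) equals Chamberlain's bound $c^TV_1c$. At $\rho=0$, minimizing over $w_s$ subject to $G^Tw_s=c_s$ gives (2). That formula has the geometry of the $c$-optimal designs of Elfving (1952). The parameter is split in two, one part is estimated by projecting and the other by sampling, and rows are allocated in proportion to the two standard deviations. When $p=1$, it simply selects the smaller of $V_0$ and $V_1$.

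**Corollary 2.** *Let Assumptions 1 and 2 hold with $\rho=0$.*

*(i) CountSketch 2SLS attains $v(c,0)$ if and only if $c^TV_0V_1^{-1}V_0c\le c^TV_0c$. It does so for every $c$ if and only if $V_0\preceq V_1$.*

*(ii) The hybrid with $\lambda=1/2$ has $R(c)\le2v(c,0)$ for all configurations and all $c$. No single sequence of oblivious sketches achieves this with a constant below 2.*

## 6 The Choice of $m$

Lee and Ng (2020) choose $m$ so that a one-sided $t$-test of size $\bar\alpha$ has power $\bar\gamma$. Let $S:=\Phi^{-1}(\bar\gamma)+\Phi^{-1}(1-\bar\alpha)$. For an effect of size $d$, their rule estimates $S^2c^TV_0c/d^2$. The next result gives the limit for all sequential sketches and all tests.

**Corollary 3.** *Let Assumptions 1 and 2 hold. Fix $\mathcal M$, $\beta^0$, $\Delta>0$ and $0<\bar\alpha<\bar\gamma<1$. Consider tests of $c^T\beta=c^T\beta^0$ based on sequential sketches. Require, for every $F\in\mathcal F(\mathcal M)$, asymptotic level $\bar\alpha$ and asymptotic power at least $\bar\gamma$ against each sequence $\beta^0+m^{-1/2}h$ with $c^Th=\Delta$. Such tests exist if and only if $\Delta^2\ge S^2v(c,\rho)$.*

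Setting $d=m^{-1/2}\Delta$, the smallest sketch size when $m/n\to0$ is, to first order, $S^2v(c,0)/d^2$.

## 7 An Illustration

A treatment $D_i=\pm1$ is assigned by a fair coin in a population with two groups, whose shares $1-\delta$ and $\delta$ are known. Let $X_i=Z_i$ be the interactions of $D_i$ with the two group indicators. The errors have mean zero, with variance $\delta/(1-\delta)$ in the first group and $(1-\delta)/\delta$ in the second. The parameter is the population average effect, so $c=(1-\delta,\delta)^T$. Then
$$\sigma^2=1,\qquad G=\Omega_0=\operatorname{diag}(1-\delta,\delta),\qquad \Omega_1=\operatorname{diag}(\delta,1-\delta).$$

Since $G^{-1}c=(1,1)^T$, we have $c^TV_\ell c=1$ for every $\ell$. Thus CountSketch and uniform sampling both have asymptotic variance $1/m$ when $\rho=0$. By Theorem 1, no estimator has smaller worst-case mean squared error under any oblivious sketch whose nonzero leverage scores all equal one constant.

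For a hybrid, the variance given by (13) is convex in $\theta$ and symmetric about $1/2$. Therefore
$$v(c,\rho)=\rho+4(1-\rho)\delta(1-\delta).$$

Table 1: The minimax variance $v(c,\rho)$, evaluated from the formula

| | $\delta=0.25$ | $\delta=0.10$ | $\delta=0.05$ | $\delta=0.01$ |
|---|---|---|---|---|
| $\rho=0$ | 0.75 | 0.36 | 0.19 | 0.04 |
| $\rho=0.25$ | 0.81 | 0.52 | 0.39 | 0.28 |

Sampling sees too few members of the small, noisy group, while projection spreads that group's noise over the whole sketch. The hybrid uses each method for the group it suits. When $\rho=0$, its gain is unbounded as $\delta\to0$.

## 8 Extensions and Future Research

The bounds are worst cases over a configuration, and they need not hold at each distribution in it. Side information can also change them. For example, if one instrument is known to be constant, a row of ones delivers its full-sample moment. We do not cover nonlinear summaries, or sampling schemes that inspect individual observations outside the budget of $m$ rows.

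Two questions remain open. The bound in Theorem 1 is attained asymptotically by hybrids, but we do not know whether it is attainable for every $\Pi$. Theorem 4 concerns one linear combination at a time, and we have not determined the joint covariance matrices that sequential sketches can attain.

## A Proofs

### A.1 Preliminaries

We repeatedly use the Gauss–Markov identity: if $D\succ0$ and $U$ has full row rank, then
$$u^T(UDU^T)^{-1}u=\min\{w^TD^{-1}w:\ Uw=u\}. \tag{7}$$

**Lemma 1.** *Fix $F\in\mathcal F(\mathcal M)$. Suppose that, for every $\beta$, the estimator is distributed as a fixed function of a pair $(A,Y)$. Here the law of $A$ does not depend on $\beta$, and $Y\mid A\sim N(H_A\beta,C_A)$ with $C_A\succ0$. Let $\mathcal J:=H_A^TC_A^{-1}H_A$.*

*If $\mathbb E\mathcal J\preceq mJ$ for some $J\succ0$, then $r_n(c)\ge c^TJ^{-1}c$. If this holds with the same $F$ and $J$ for infinitely many $n$, then $R(c)\ge c^TJ^{-1}c$.*

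*Proof.* Let $v=c^TJ^{-1}c$, and give $\beta$ the prior $N(0,s(mJ)^{-1})$ with $s>0$. The posterior of $m^{1/2}c^T\beta$ is normal with variance
$$\tau=c^T(\mathcal J/m+J/s)^{-1}c\le sv.$$
This posterior is symmetric and unimodal, so its mean minimizes the posterior truncated loss. Since $\min(x,K)\ge x-x^2/K$ for $x\ge0$, the minimum is at least $\tau-3s^2v^2/K$.

The map $C\mapsto c^TC^{-1}c$ is convex and decreasing on positive definite matrices, so $\mathbb E\tau\ge sv/(1+s)$. Hence
$$\sup_\beta\mathbb E_{F,\beta}\min\big[m\{c^T(\check\beta-\beta)\}^2,K\big]\ge\frac{sv}{1+s}-\frac{3s^2v^2}K.$$
The right-hand side does not depend on $n$. Let $K\to\infty$ and then $s\to\infty$. $\square$

We next construct a distribution with any given configuration. By simultaneous diagonalization, there are a basis $z_1,\dots,z_q$ of $\mathbb R^q$ and numbers $s_j>0$ such that $Q=\sum_jz_jz_j^T$ and $\Omega_1=\sum_js_jz_jz_j^T$. With $x_j:=G^TQ^{-1}z_j$,
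$$G^T\Omega_\ell^{-1}G=\sum_{j=1}^q\frac{x_jx_j^T}{\ell s_j+(1-\ell)\sigma^2}. \tag{8}$$
Set $z_0=0$ and $x_0=0$. For sufficiently small $\pi>0$, let
$$s_0:=\frac{\sigma^2-\pi\sum_{j=1}^qs_j}{1-q\pi}>0.$$
Draw a label $T\in\{0,\dots,q\}$ with $\mathbb P(T=j)=\pi$ for $j\ge1$, and an independent random sign $\xi$. Define $F_\pi$ by
$$Z=\pi^{-1/2}\xi z_T,\qquad X=\pi^{-1/2}\xi x_T,\qquad e\mid(T,\xi)\sim N(0,s_T). \tag{9}$$
Direct calculation gives $\mathbb E(Ze)=0$ and the moments $(Q,G,\sigma^2,\Omega_1)$. Neither (8) nor (9) requires $G$ to have full rank.

### A.2 Proof of Theorem 1

Take $F=F_\pi$ and let $\eta:=1/\mathbb E(1/s_T)$. By Jensen's inequality $\eta\le\sigma^2$, and $\eta\to\sigma^2$ as $\pi\to0$.

Let $A$ consist of the seed and all the labels and signs, so that $A$ determines $X$ and $Z$. Let $U$ have orthonormal rows spanning the row space of $\Pi$. Its columns $u_i$ satisfy $u_i^Tu_i=\ell_i$. The estimator is a function of $A$ and $Y=Uy$, and
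$$Y\mid A\sim N(UX\beta,\,UDU^T),\qquad D=\operatorname{diag}(s_{T_1},\dots,s_{T_n}).$$
Thus $\mathcal J=X^TU^T(UDU^T)^{-1}UX$. Averaging over the signs removes the cross terms, and averaging over $T_i$ gives
$$\mathbb E(\mathcal J\mid U)=\sum_{i=1}^n\sum_{j=1}^qx_jx_j^T\,\mathbb E\big[u_i^T(UDU^T)^{-1}u_i\mid U,\,T_i=j\big]. \tag{10}$$

By (7), the quantity inside the last expectation is a minimum of linear functions of $D^{-1}$, so it is concave in $D^{-1}$. Its expectation is therefore at most $u_i^T(U\bar DU^T)^{-1}u_i$, where $\bar D:=[\mathbb E(D^{-1}\mid T_i=j)]^{-1}$.

The diagonal matrix $\bar D$ has entry $s_j$ in position $i$ and $\eta$ elsewhere. Hence $U\bar DU^T=\eta I+(s_j-\eta)u_iu_i^T$, and
$$u_i^T(U\bar DU^T)^{-1}u_i=\frac{\ell_i}{\ell_is_j+(1-\ell_i)\eta}\le\frac{\sigma^2}\eta\cdot\frac{\ell_i}{\ell_is_j+(1-\ell_i)\sigma^2}.$$
Substituting in (10) and using (8),
$$\mathbb E\mathcal J\preceq m(\sigma^2/\eta)\,\mathcal I(\Pi). \tag{11}$$
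Apply Lemma 1 and let $\pi\to0$. $\square$

### A.3 Proof of Theorem 2

(i) We have $\sum_i\ell_i=m$ and $0\le\ell_i\le1$, so $\rho\le\bar\ell\le1$. The denominator of $\lambda$ equals $(\bar\ell-\rho)+(1-\rho)(1-\bar\ell)>0$, so $\lambda\in[0,1]$. Substitution gives
$$\ell^*=\frac{\rho(1-\bar\ell)}{1-\rho}\le\rho<1,\qquad (1-\lambda)(1-\ell^*)=1-\bar\ell.$$

Let $\mu$ be the expected counting measure of $\ell_1,\dots,\ell_n$. Let $\mu^*$ put mass $m\lambda$ at $1$ and mass $n-m\lambda$ at $\ell^*$. Since $(n-m\lambda)\ell^*=m(1-\lambda)$, both measures integrate $1$, $\ell$ and $\ell^2$ to $n$, $m$ and $m\bar\ell$.

For $t>-1$, let $f(\ell)=\ell/(1+t\ell)$. Whatever the sign of $t$,
$$f'''(\ell)=6t^2(1+t\ell)^{-4}\ge0\quad\text{on }[0,1].$$
Let $g$ be the polynomial of degree at most two that agrees with $f$ at $\ell^*$ and $1$ and has $g'(\ell^*)=f'(\ell^*)$. By the Hermite remainder formula, for each $\ell\in[0,1]$ there is a $\zeta\in[0,1]$ with
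$$f(\ell)-g(\ell)=\tfrac16f'''(\zeta)(\ell-\ell^*)^2(\ell-1)\le0.$$
Consequently,
$$\int f\,d\mu\le\int g\,d\mu=\int g\,d\mu^*=\int f\,d\mu^*=\frac{m\lambda}{1+t}+\frac{m(1-\lambda)}{1+t\ell^*}.$$
Take $t=s_j/\sigma^2-1$, multiply by $x_jx_j^T/(m\sigma^2)$, and sum over $j$. By (8), the result is $\mathcal I(\Pi)\preceq\Sigma(\lambda,\rho)^{-1}$.

(ii) Enlarging the row space only enlarges the set of estimators, so we may assume that each $\Pi$ has rank $m$. Part (i) gives numbers $\lambda_n$ that do not depend on the configuration. Choose a subsequence along which $\lambda_n\to\lambda$.

Fix a configuration and $\epsilon>0$. Take $\pi$ small enough that $\sigma^2/\eta<1+\epsilon$. By (11), part (i) and continuity of $\Sigma$,
$$\mathbb E\mathcal J\preceq m(1+\epsilon)\Sigma(\lambda,\rho)^{-1}$$
for all large $n$ in the subsequence. The distribution $F_\pi$ does not depend on $n$, so Lemma 1 applies to $R(c)$. Let $\epsilon\to0$. $\square$

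### A.4 Proof of Theorem 3

We use the following case of Whittle (1960, Theorem 2). If $x$ has independent mean-zero coordinates bounded by $L$, then for every symmetric $B$,
$$\mathbb E|x^TBx-\mathbb Ex^TBx|^4\le C_L\|B\|_F^4,$$
where $C_L$ depends only on $L$.

**Lemma 2.** *Let $P$ be block diagonal with $k/a$ blocks equal to $H^TH$, where $a/k\to0$ and $a/b\to\ell$. Let $(u_i,v_i)$ be i.i.d. from a fixed distribution that has finite fourth moments and is symmetric about the origin. Then $k^{-1/2}\{u^TPv-k\,\mathbb E(u_1v_1)\}\to_dN(0,\psi_\ell)$, where*
$$\psi_\ell:=\ell\operatorname{Var}(u_1v_1)+(1-\ell)\big\{\mathbb Eu_1^2\,\mathbb Ev_1^2+(\mathbb Eu_1v_1)^2\big\}.$$

*Proof.* The matrix $P$ is a projector of rank $k$ with constant diagonal $a/b$. Hence $\mathbb E(u^TPv)=k\,\mathbb E(u_1v_1)$, $\sum_iP_{ii}^2=ka/b$ and $\sum_{i,j}P_{ij}^2=k$. Expanding the variance and using zero means,
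$$\operatorname{Var}(u^TPv)=k\psi_{a/b}\le2k(\mathbb Eu_1^4\,\mathbb Ev_1^4)^{1/2}. \tag{12}$$

Suppose first that the variables are bounded. The blocks contribute independent terms. By polarization and Whittle's inequality, each has fourth central moment $O(\|H^TH\|_F^4)=O(a^2)$. After scaling by $k^{-1/2}$, the fourth moments sum to $O(a/k)\to0$. Lyapunov's theorem gives the claim if $\psi_\ell>0$, and (12) gives it if $\psi_\ell=0$.

In general, multiply $(u_i,v_i)$ by $1\{|u_i|+|v_i|\le L\}$, which preserves symmetry. By bilinearity and (12), the resulting change in the centered and scaled statistic has a variance that tends to zero as $L\to\infty$, uniformly in $n$. The truncated value of $\psi_\ell$ also converges to $\psi_\ell$. The claim follows. $\square$

*Proof of Theorem 3.* The signed observations are i.i.d. and symmetric, and their second and fourth moments are unchanged. Lemma 2 and the Cramér–Wold device give
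$$\hat G_0\to_pG,\qquad k_0^{-1/2}\tilde Z_0^T\tilde e_0\to_dN(0,\Omega_{\ell^*}),$$
where $\tilde e_s=\tilde y_s-\tilde X_s\beta$. Here we used $\mathbb E(Z_ie_i)=0$ and $a/b\to\ell^*$.

The intact part is independent of the projected part. It satisfies $\hat G_1\to_pG$ and $k_1^{-1/2}\tilde Z_1^T\tilde e_1\to_dN(0,\Omega_1)$. Its 2SLS estimator is consistent. Expanding the squared residuals and using finite fourth moments shows that the estimated configuration is consistent too.

Since $k_1/m\to\lambda$ and $k_0/m\to1-\lambda$, we have $\hat\Sigma\to_p\Sigma(\lambda,\rho)$. The limit law follows from
$$m^{1/2}(\check\beta-\beta)=\hat\Sigma\sum_{s=0}^1(k_s/m)^{1/2}\hat G_s^TW_s\,k_s^{-1/2}\tilde Z_s^T\tilde e_s.$$
Neither this expression nor the event that the inverses exist depends on $\beta$. The truncated risk therefore converges uniformly in $\beta$, and $R(c)=c^T\Sigma(\lambda,\rho)c$. $\square$

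### A.5 Proof of Theorem 4

Let $\mathcal B:=\{B:0\preceq B\preceq\Omega_0,\ B\preceq\Omega_1\}$ and $M_B:=B+\rho(\Omega_1-B)$.

**Lemma 3.** *For $\rho\in[0,1]$,*
$$v(c,\rho)=\max_{B\in\mathcal B}\ \min_{G^Tw=c}w^TM_Bw.$$
*For $\rho<1$, this value also equals $\min_{\lambda\in[0,1]}c^T\Sigma(\lambda,\rho)c$.*

*Proof.* Define the norm $N(w):=\min_{w_0+w_1=w}(\|w_0\|_{\Omega_0}+\|w_1\|_{\Omega_1})$. The triangle inequality gives $\|w\|_B\le N(w)$ for every $B\in\mathcal B$.

Conversely, given $w$, the Hahn–Banach theorem provides an $h$ with $h^Tw=N(w)$ and $|h^Tu|\le N(u)$ for all $u$. Since $N(u)\le\min(\|u\|_{\Omega_0},\|u\|_{\Omega_1})$, we have $hh^T\in\mathcal B$. Thus $N(w)^2=\max_{B\in\mathcal B}w^TBw$, and
$$v(c,\rho)=\min_{G^Tw=c}\ \max_{B\in\mathcal B}w^TM_Bw.$$
The objective is continuous, convex in $w$ and affine in $B$. Both sets are convex and $\mathcal B$ is compact. Under these conditions the minimax theorem (Sion, 1958) allows the order to be reversed, which proves the first claim.

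For the second, put $\theta=\lambda(1-\rho)/(1-\rho\lambda)$. This is an increasing bijection of $[0,1]$, with $\ell^*=\rho(1-\theta)$ and $\lambda\ell^*+1-\lambda=1-\theta$. We have
$$\big[\lambda\Omega_1^{-1}+(1-\lambda)\Omega_{\ell^*}^{-1}\big]^{-1}=\rho\,\Omega_1+(1-\rho)\big[\theta\Omega_1^{-1}+(1-\theta)\Omega_0^{-1}\big]^{-1}. \tag{13}$$
By simultaneous diagonalization, it suffices to check (13) for the scalars $\Omega_0=1$ and $\Omega_1=1+t$. Both sides then equal $(1+t)\{1+\rho(1-\theta)t\}/\{1+(1-\theta)t\}$.

For $0<\theta<1$, (7) gives
$$w^T\big[\theta\Omega_1^{-1}+(1-\theta)\Omega_0^{-1}\big]^{-1}w=\min_{w_0+w_1=w}\left\{\frac{\|w_1\|_{\Omega_1}^2}\theta+\frac{\|w_0\|_{\Omega_0}^2}{1-\theta}\right\}.$$
The infimum of this over $\theta$ is $N(w)^2$. By (7) again, $c^T\Sigma(\lambda,\rho)c$ is the minimum of the quadratic form of (13) over $G^Tw=c$. Minimizing over $\lambda$ gives (6). $\square$

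*Proof of (i) and (ii).* Take $\rho=m/n$ for (i) and $\rho=\lim m/n$ for (ii).

*Step 1: the distribution.* Let $B^*$ attain the maximum in Lemma 3. Fix $\epsilon\in(0,1)$ and a positive definite $B^\circ\in\mathcal B$. Define
$$B=(1-\epsilon)B^*+\epsilon B^\circ,\qquad C=\Omega_1-(1-\epsilon)B,\qquad M=(1-\epsilon)^2B+\rho C,\qquad \Lambda=M^{-1}G.$$
The matrices $B$, $C$ and $M$ are positive definite, and $M\succeq(1-\epsilon)^2M_B\succeq(1-\epsilon)^3M_{B^*}$. With $J:=G^TM^{-1}G$, (7) and Lemma 3 give
$$c^TJ^{-1}c\ge(1-\epsilon)^3v(c,\rho). \tag{14}$$

Let $F$ be the following mixture. With probability $1-\epsilon$, an observation is *regular*: $Z\sim N(0,B/\sigma^2)$ and $e\sim N(0,\sigma^2)$ are independent, and $X=(1-\epsilon)\sigma^2\Lambda^TZ$. With probability $\epsilon$, it is *irregular*: it is drawn from (9), with a fixed small $\pi$, for the moments
$$Q'=\frac{Q-(1-\epsilon)B/\sigma^2}\epsilon,\qquad G'=\frac{\rho C\Lambda}\epsilon,\qquad \sigma^2,\qquad \Omega_1'=\frac C\epsilon.$$
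Here $Q'\succeq Q\succ0$ because $B\preceq\sigma^2Q$. Under $F$,
$$\mathbb E(ZX^T)=\{(1-\epsilon)^2B+\rho C\}\Lambda=G,$$
and the other moments match by construction. Hence $F\in\mathcal F(\mathcal M)$.

*Step 2: removing the sequential choice.* We use a standard argument for adaptive queries to a Gaussian matrix (see, e.g., Simchowitz et al., 2018). Reveal the seed, which observations are regular, and all irregular observations together with their labels. Condition on this information.

Let $\Gamma$ be the matrix of regular rows $(y_i,Z_i^T)$. Its rows are i.i.d. $N(0,\Psi_\beta)$ for some $\Psi_\beta$, and the regular $X_i$ are a known linear function of them. The only unknown part of the $t$-th sketch row is $b_t^T\Gamma$, where $b_t$ is $a_t$ restricted to the regular observations.

Let $P_t$ project onto the span of $b_1,\dots,b_t$. We claim that, given the first $t$ sketch rows, $(I-P_t)\Gamma$ is distributed as $(I-P_t)\Gamma'$ for an independent copy $\Gamma'$. This holds at $t=0$. Suppose it holds at $t-1$.

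If $b_t$ lies in the previous span, the new row is determined by the past and nothing changes. Otherwise, let $\nu$ be the unit vector along $(I-P_{t-1})b_t$, which is determined by the past. The new row is then equivalent to $\nu^T\Gamma$. Given the past, this vector is $N(0,\Psi_\beta)$. It is also independent of $(I-P_t)\Gamma$, because the two are orthogonal projections of a matrix with i.i.d. centered Gaussian rows. This proves the claim.

Each step thus uses at most one fresh draw from $N(0,\Psi_\beta)$. The whole sketch can therefore be simulated, without knowing $\beta$, from the revealed information and $m$ independent regular observations.

*Step 3: the information.* In the enlarged experiment, let $A$ consist of the seed and all the labels, instruments and regressors that are observed. Given $A$, the observed outcomes are independent normals with means $X_i^T\beta$ and known variances. Thus
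$$\mathcal J=\sum_{t=1}^m\frac{X_t^{\rm reg}(X_t^{\rm reg})^T}{\sigma^2}+\sum_{i\text{ irregular}}\frac{X_iX_i^T}{s_{T_i}}.$$
By (8) with $\ell=1$, each irregular term has mean $G'^T\Omega_1'^{-1}G'=\rho^2\Lambda^TC\Lambda/\epsilon$. Therefore
$$\mathbb E\mathcal J=\Lambda^T\{m(1-\epsilon)^2B+n\rho^2C\}\Lambda.$$
In case (i), this equals $mJ$. In case (ii), $F$ does not depend on $n$, and
$$\mathbb E\mathcal J/m\to J,\qquad \mathcal J/m\to_pJ \tag{15}$$
by the law of large numbers. This includes $\rho=0$, where the irregular regressors vanish. Apply Lemma 1, using $(1+\epsilon)J$ in case (ii). Then use (14) and let $\epsilon\to0$.

*Proof of (iii).* The identity is in Lemma 3. Every deterministic sequence of admissible values of $m_1$ has a subsequence to which Theorem 3 applies. Hence
$$m^{1/2}c^T(\check\beta-\beta)\big/\{c^T\Sigma(m_1/m',\rho)c\}^{1/2}\to_dN(0,1)$$
uniformly over admissible $m_1$. The first $k$ observations are independent of the others, so this also holds for the selected $m_1$.

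The estimated objective converges in probability to $c^T\Sigma(\lambda,\rho)c$, uniformly on $[0,1]$, and the admissible grid becomes dense. The true objective at the selected value therefore converges in probability to $v(c,\rho)$. Neither the selection nor the estimation error depends on $\beta$, which gives the value of $R(c)$. $\square$

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* Take $\lambda$ from Theorem 2(ii). If $\lambda>0$ and $V_1\succ V_0$, then $\Sigma(\lambda,0)\succ V_0$, contrary to the hypothesis. Thus $\lambda=0$, and $\Sigma(0,0)=V_0$ at every configuration. $\square$

*Proof of Corollary 2.* (i) The function $\lambda\mapsto c^T\Sigma(\lambda,0)c$ is convex. Its derivative at zero is $c^TV_0c-c^TV_0V_1^{-1}V_0c$, so zero is a minimizer exactly when this is nonnegative. That holds for every $c$ exactly when $V_1^{-1}\preceq V_0^{-1}$.

(ii) For every $\lambda$,
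$$\Sigma(\lambda,0)^{-1}\preceq V_0^{-1}+V_1^{-1}=2\Sigma(1/2,0)^{-1},$$
which gives the upper bound. For the lower bound, take $\Omega_1=\omega\Omega_0$, so that $v(c,0)=\min(1,\omega)c^TV_0c$. By Theorem 2(ii),
$$\frac{R(c)}{v(c,0)}\ge\frac1{\min(1,\omega)\,(\lambda/\omega+1-\lambda)}.$$
The right-hand side tends to $1/\lambda$ as $\omega\to0$ and to $1/(1-\lambda)$ as $\omega\to\infty$. One of these limits is at least 2. $\square$

*Proof of Corollary 3.* Let $z=\Phi^{-1}(1-\bar\alpha)$. By Theorem 3, the $t$-test based on the hybrid with the minimizing $\lambda$ has asymptotic level $\bar\alpha$ and limiting power $\Phi(\Delta/v(c,\rho)^{1/2}-z)$. This proves sufficiency.

For necessity, use the enlarged experiment of Section A.5 and take $h=\Delta J^{-1}c/(c^TJ^{-1}c)$. Put $\kappa_n^2=h^T\mathcal Jh/m$. Given $A$, the log likelihood ratio of $\beta^0+m^{-1/2}h$ against $\beta^0$ is $N(-\kappa_n^2/2,\kappa_n^2)$ under the null and $N(\kappa_n^2/2,\kappa_n^2)$ under the alternative.

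By (15), $\kappa_n^2\to_p\kappa^2:=\Delta^2/(c^TJ^{-1}c)$. The Neyman–Pearson lemma then bounds the limiting power of any test of asymptotic level $\bar\alpha$ by $\Phi(\kappa-z)$. Thus $\kappa\ge S$, and (14) gives $\Delta^2\ge S^2(1-\epsilon)^3v(c,\rho)$. Let $\epsilon\to0$. $\square$
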